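# How Many Hidden Coordinates Make a Force Conservative?

Claude

*Autonomous unpublished manuscript*

## Abstract

A failure of energy conservation is usually blamed on something unseen. We determine how much has to be unseen. Let $n\ge2$ visible coordinates obey $\ddot q=f(q,\dot q,t)$, where $f$ is smooth and all solutions exist for all time. We construct a time-independent Lagrangian with positive mass matrix, complete flow and $\lceil n/2\rceil+1$ hidden coordinates that reproduces every solution exactly and forever, from a suitable hidden initial state. This number is optimal in the worst case; the standard construction uses $n+1$. For motions of finite duration, the optimal number is $\lfloor n/2\rfloor+1$. If the full system must consist of unit masses in a smooth potential, the optimal number for analytic forces and motions of finite duration is $2n$. Generic linear friction already requires at least $\lfloor n/2\rfloor$ hidden coordinates.

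## I. Introduction

When a system appears to gain or lose energy, physicists look for the rest of the system. Neptune and the neutrino were found this way. Liu et al. [1] automated the first step of this reasoning: their detector NNPhD flags a force that a Lagrangian neural network [2] cannot fit. Their Neptune example raises the next question. Can every flagged force be attributed to unseen degrees of freedom of positive mass, and how many are needed? The idea of explaining all forces by concealed motions goes back to Hertz [3].

With no hidden coordinates, this is the inverse problem of the calculus of variations, which generically has no solution for $n\ge2$ [4–6]. The usual remedy is Bateman's doubling of the coordinates [7,8], whose kinetic energy is indefinite. Mañé's Lagrangian [9] gives positive mass at the same cost. With one further coordinate $\theta$ as a clock, it reads
$$L=\tfrac12|\dot q-v|^2+\tfrac12|\dot v-f(q,v,\theta)|^2+\tfrac12(\dot\theta-1)^2 ,\tag{1}$$
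and has $n+1$ hidden coordinates $(v,\theta)$.

Inverse problems for dynamics on a given submanifold are studied in [10,11]. Tao [12] characterized the compact nonsingular flows that embed in a potential well. His proof uses the Nash embedding theorem, and the dimension it gives grows quadratically. These works do not determine the least number of hidden coordinates.

We determine this number for three classes of conservative systems. Each entry of Table I suffices for every force in its row and is necessary for some.

| Full system | Forces | Motions reproduced | Hidden coordinates |
|---|---|---|---|
| Positive mass (Tonelli) | smooth, complete | all time | $\lceil n/2\rceil+1$ |
| Positive mass (Tonelli) | smooth | finite duration | $\lfloor n/2\rfloor+1$ |
| Quadratic in the velocities | smooth | finite duration | $n+1$ |
| Unit masses in a smooth potential | analytic | finite duration | $2n$ |

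*Table I. Optimal numbers for $n\ge2$. Sufficiency in the third row is Eq. (1).*

Section II sets up the problem and explains the mechanism. Section III states the results, and the appendices prove them.

## II. Method

### A. Notation

Throughout, $n\ge2$ and smooth means $C^\infty$. A *force* is a smooth map $f$ from an open subset of $\mathbb R^{2n+1}$ to $\mathbb R^n$. It defines the equation
$$\ddot q=f(q,\dot q,t).\tag{2}$$
A *segment* is a solution on a compact interval of positive length, and a *history* is a solution on $\mathbb R$. The force is *complete* if it is defined everywhere and every segment extends to a history.

We write $q(t,s)$ for the solution whose state $(q,\dot q)$ at a reference time is $s\in\mathbb R^{2n}$. Sets of segments on a given interval are measured by Lebesgue measure in $s$. The matrix $\Phi=\partial(q,\dot q)/\partial s$ has positive determinant.

### B. Conservative explanations

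Let $z=(q,y)\in\mathbb R^{n+k}$, where the $k$ coordinates $y$ are hidden. A Lagrangian $L(z,\dot z)$ is always smooth and time-independent, so it conserves energy. Its mass matrix is $G=\partial^2L/\partial\dot z^2$. We call $L$

- *regular* if $G$ is everywhere invertible;
- *Tonelli* if $G>0$, $L$ is superlinear in $\dot z$, and all solutions exist for all time [13];
- *quadratic* if it is regular and is a polynomial of degree two in $\dot z$;
- *Newtonian* if $L=\frac12|\dot z|^2-U(z)$.

**Definition.** $L$ *explains* a solution $q(t)$ of Eq. (2) if there is a curve $y(t)$ on the same interval such that $(q,y)$ solves the Euler–Lagrange equations of $L$.

As with Neptune, the hidden initial state is fitted to the observed motion. We do not require it to depend continuously on that motion.

### C. Why one half

A family of solutions of $L$ carries the conserved two-form $\Omega=dp_q\wedge dq+dp_y\wedge dy$, where $p$ denotes momentum. On the variations that leave $q$ fixed, it reduces to $dp_y\wedge dy$ and has rank at most $2k$. For $k=0$ this is the geometric form of the Helmholtz conditions [5]. The family $q(t,s)$ has $n+1$ such variations, so the restriction disappears near $k=n/2$.

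The main work is to keep the mass positive for all time. We achieve positivity by rapidly rotating hidden positions into hidden momenta. To continue forever, we repeatedly split a tube of motions into thinner tubes and send them to different regions of the hidden space.

## III. Results

### A. Hidden coordinates of positive mass

**Theorem 1.** Let $n\ge2$.

(a) For every complete force, some Tonelli Lagrangian with $k=\lceil n/2\rceil+1$ explains all histories.

(b) For every force, some Tonelli Lagrangian with $k=\lfloor n/2\rfloor+1$ explains all segments.

(c) There is a complete force for which neither number can be lowered.

In (b), a single Lagrangian serves for segments of every length. For odd $n$, reproducing entire histories costs exactly one more coordinate in the worst case.

### B. Hidden point masses

**Theorem 2.** Let $n\ge2$.

(a) For every real analytic force, some Newtonian Lagrangian with $k=2n$ explains all segments. For a smooth force, $k=2n+1$ suffices.

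(b) There are an integer $\mu$ and a nonzero polynomial $\mathcal W$ in the derivatives of $f$ of order at most $\mu$ with the following property. Suppose $\mathcal W\ne0$ almost everywhere, and $L$ explains a set of segments of positive measure on some interval. Then $k\ge2n$ if $L$ is Newtonian, and $k\ge n+1$ if $L$ is quadratic.

Almost every polynomial force of degree $\mu$ satisfies the hypothesis on $\mathcal W$. For analytic forces over finite times, two unseen particles per visible particle are therefore sufficient and, in general, necessary. Part (a) covers the friction, Neptune and gravitational radiation examples of [1].

### C. Ordinary friction

The growth of $k$ with $n$ is not caused by exotic or time-dependent forces.

**Theorem 3.** Let $n\ge2$ and $f=-\mathsf Kq-\mathsf C\dot q$. For all pairs of real symmetric matrices $(\mathsf K,\mathsf C)$ outside a proper algebraic subset, every regular $L$ satisfies the following.

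(a) If $L$ explains a set of segments of positive measure on some interval, then $k\ge\lfloor n/2\rfloor$.

(b) Suppose all solutions of $L$ starting in a nonempty open set of states obey Eq. (2) on a fixed time interval. Then on that set $G$ has at least $n$ positive and $n$ negative eigenvalues. In particular, $k\ge n$.

By (b), fitting the hidden state is unavoidable when the mass is positive. Without fitting, Bateman's doubling is optimal and its indefinite kinetic energy is forced.

## IV. Conclusion

Every complete force on $n\ge2$ coordinates is the visible part of a conservative system of positive mass with about $n/2$ further coordinates. The counts in Table I give the latent dimension that a conservative model needs in order to be exactly universal. They concern representation and make no claim about training.

Our Lagrangians are smooth but otherwise artificial; the potentials need not be gravitational or pairwise. We leave open whether $2n$ Newtonian coordinates suffice for all smooth forces, and how many are needed for entire histories.

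## Appendix A: Lifting one motion

Introduce $j\in\{0,1,2\}$ *labels* $c=(c_1,\dots,c_j)$, on which $q$ does not depend, such that
$$n+1+j=2k .$$
Then $k\ge2$. Put $u=(s,c)$ and $X=\partial_t$. In $(t,u)$-space, $V=\ker dq$ has dimension $2k$.

Let $\omega$ be the standard symplectic form on $\mathbb R^{2k}$. For a vector $e\in\mathbb R^{2k}$ and a smooth map $I_0(u)\in\mathbb R^{2k}$, define
$$I=te+I_0(u),\qquad \Omega=I^*\omega,\qquad E=\omega(e,I_0).$$
Thus $\Omega(X,\cdot)=dE$.

An *arc* is a set $J\times\{u_0\}$, with $J$ a compact interval. Along an arc, $dI$ and $\Omega$ are constant, and we differentiate vectors componentwise. Let $F(t)=dI|_{V(t)}$, written in a smooth frame of $V$. A time is *degenerate* if $\det F=0$. We call $u_0$ *good on $J$* if all zeros of $\det F$ in $J$ are simple. Equivalently, the path $F$ is transverse to every manifold of matrices of fixed rank.

A *lift* is a pair of smooth maps $z=(q,Y)$ and $P$ into $\mathbb R^{n+k}$, defined near an arc or a point, such that

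- **(L1)** $z$ is a submersion and $0<\dot Y_1<1$;
- **(L2)** $d(P\cdot dz)=\Omega$;
- **(L3)** $dP(v)\cdot d\dot z(v)>0$ for all nonzero $v\in\ker dz$.

If $v(t)\in\ker dz$ along an arc, then $d\dot z(v)=-dz(\dot v)$. Hence (L2) gives
$$dP(v)\cdot d\dot z(v)=\Omega(\dot v,v).\tag{A1}$$

A Lagrangian *fits* the lift on a set if, at the corresponding states $(z,\dot z)$,
$$L=P\cdot\dot z+E,\qquad L_{\dot z}=P,\qquad L_z=\dot P.\tag{A2}$$
The curves $z(\cdot,u)$ then solve its Euler–Lagrange equations there. Passing from such data to a Lagrangian is a positive-mass version of the extension idea in [10].

**Lemma 1.** A lift along an arc is fitted, near the arc, by a Lagrangian on $O\times\mathbb R^{n+k}$, with $O$ open and $G\ge\delta>0$.

*Proof.* By (L1) and (L3), the map $(z,\dot z)$ embeds a neighborhood of the arc as a submanifold $N$. Cartan's formula gives
$$\dot P\cdot dz+P\cdot d\dot z=d(P\cdot\dot z+E).$$
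So the conditions (A2) are compatible, and some function $L_0$ near $N$ satisfies them.

Differentiating $L_{0,\dot z}=P$ along $v\in\ker dz$ gives $G\,d\dot z(v)=dP(v)$. By (L3), $G$ is positive on the velocity directions tangent to $N$. Add a large multiple of the squared distance to $N$. This preserves (A2) and makes $G$ positive definite along the arc.

Extend $\dot z$ from the embedded curve $z(J,u_0)$ to a vector field $v_0(z)$. Let $L_2$ be the quadratic Taylor polynomial of $L_0$ in $\dot z$ at $v_0(z)$. For a bump function $\chi$ equal to $1$ near $0$, put
$$L=L_2+\chi\big((\dot z-v_0(z))/\epsilon\big)(L_0-L_2).$$
Its mass matrix differs from that of $L_2$ by $O(\epsilon)$. Take $O$ and $\epsilon$ small. ∎

For $j\ge1$, define a vector field $H\in V$ near nondegenerate points by $\Omega(H,\cdot)|_V=dc_1|_V$. It is nonzero because $\partial_{c_1}\in V$.

**Lemma 2.** Let $u_0$ be good on $J$, and let the endpoints $t_0,t_1$ of $J$, taken in either order, be nondegenerate.

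(a) There is a lift along $J\times\{u_0\}$. It can be chosen to agree near $(t_0,u_0)$ with any lift given there.

(b) Suppose also that $j\ge1$, $|t_1-t_0|>1$, and $H$ is not parallel to $X$ at $(t_1,u_0)$. Then we can further arrange that $Y_1$ changes by exactly $1$ along the arc, and that $Y_2=c_1+\text{const}$ on the level set of $Y_1$ through $(t_1,u_0)$.

*Proof.* **Step 1: the clock $\tau=Y_1$.** Call a path of covectors $\eta(t)$ *admissible* if

- $\eta(X)>0$;
- $V'=V\cap\ker\eta$ has dimension $2k-1$, and $dI$ is injective on it;
- $\Omega(\dot w,w)>0$, where $w(t)$ spans the one-dimensional radical of $\Omega|_{V'}$.

This condition is open and is unchanged when $\eta$ is multiplied by a positive function. We first construct $\eta$ near the degenerate times and the endpoints.

At a degenerate time, $\ker F$ is spanned by a vector $\kappa$. Choose $b\in V$ such that $Fb$ spans the symplectic orthogonal of $\operatorname{im}F$. Extend $\kappa$ and $b$ to sections of $V$. Goodness means $dI(\dot\kappa)\notin\operatorname{im}F$, that is, $\Omega(\dot\kappa,b)\ne0$.

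The vector $w=b+\lambda\kappa$ lies in the radical of $\Omega|_V$ at this time. Therefore every section of $V$ through it satisfies
$$\Omega(\dot w,w)=\Omega(\dot b,b)+\lambda\,\Omega(\dot\kappa,b).$$
Choose $\lambda$ so that this is positive and $w$ is not parallel to $X$. A constant $\eta$ with $\eta(w)=0$, $\eta(\kappa)\ne0$ and $\eta(X)>0$ is then admissible nearby.

At nondegenerate times, define $x(t)\in\mathbb R^{2k}$ by $\eta|_V=\omega(F\,\cdot,x)$. We can take $w=F^{-1}x$, so admissibility becomes
$$\eta(X)>0,\qquad \omega(\dot x,x)>0.$$
A change $\delta x$ is produced by $\delta\eta=\omega(dI\,\cdot,\delta x)$. Hence any covector with $\eta(X)>0$ and $\eta|_V\ne0$ extends to an admissible germ.

If a lift is given near $t_0$, we use $\eta=dY_1$ there. It is admissible by (A1), because the Lagrangian subspace $\ker dz\subset V'$ contains $w$. In case (b), choose $\eta(t_1)$ with $\eta(H)=0$ and $\eta(X)>0$, and with $\eta|_V$ independent of $dc_1|_V$.

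It remains to join these germs across finitely many nondegenerate intervals. We use the standard approximation of arcs by arcs transverse to a contact structure [14]. First join the germs by any path with $\eta(X)>0$ and associated vector $x_0(t)\ne0$. Since $k\ge2$, there are smooth $e_1(t),e_2(t)$ that are $\omega$-orthogonal to $x_0(t)$ and satisfy $\omega(e_2,e_1)=1$. Put
$$x=x_0+\epsilon\chi(t)\,(e_1\cos\lambda t+e_2\sin\lambda t).$$
Here $\chi$ vanishes near the ends, and equals $1$ outside closed neighborhoods of the ends on which $\omega(\dot x_0,x_0)>0$. Uniformly in $\lambda$,
$$\omega(\dot x,x)=\omega(\dot x_0,x_0)+O(\epsilon)+\lambda\epsilon^2\chi^2 .$$
Taking $\epsilon$ small and then $\lambda$ large gives an admissible $\eta$ on all of $J$.

Rescale $\eta$, keeping any prescribed germ, so that $\eta(X)<1$. In case (b), also make $\int_J\eta(X)\,dt=1$. The function
$$\tau=\int\eta(X)\,dt+\eta(t)(0,u-u_0)$$
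has differential $\eta$ along the arc. With a cutoff in $t$, patch it to the given $Y_1$, which has the same first jet along the arc near $t_0$.

In case (b), take a hypersurface $\Sigma$ through $(t_1,u_0)$ that is tangent to $\ker\eta(t_1)$ and consists of integral curves of $H$. It is a graph over $u$, and $\tau|_\Sigma-\tau(t_1,u_0)=O(|u-u_0|^2)$. Subtract this function of $u$, times a cutoff in $t$. Then $\Sigma$ is a level set of $\tau$.

**Step 2: the other hidden coordinates.** The map $(q,\tau)$ is a submersion and embeds the arc. The map $I$ immerses its fibers as hypersurfaces, so $\Omega$ has constant rank $2k-2$ on them. By Darboux's theorem with parameters, near each point of the arc there is a map $a$ into $\mathbb C^{k-1}$ with
$$\Omega=\sum_l d\operatorname{Im}a_l\wedge d\operatorname{Re}a_l\quad\text{on the fibers of }(q,\tau).$$
Near $t_0$, a given lift supplies such a chart, with real parts $Y_2,\dots,Y_k$ and their momenta as imaginary parts.

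In case (b), we have $dc_1(w)=\Omega(H,w)=0$ on $\Sigma$, and $dc_1|_{V'}\ne0$. So $c_1|_\Sigma$ extends to a function that is constant along the radical lines. We can take this function as the first Darboux coordinate $\operatorname{Re}a_1$.

These charts can be patched along the arc. On an overlap, two of them differ by a smooth family of local symplectomorphisms $\psi$, parametrized by $(q,\tau)$. Such a family is smoothly homotopic to the identity: remove the translations, pass to the linear part through $\sigma^{-1}\psi(\sigma\,\cdot)$, and use that the symplectic group is connected. Let the homotopy parameter be a function of $\tau$. We obtain one chart $a$ that equals the chosen charts near the ends.

For a function $\phi$ of $\tau$, set
$$(Y_2,\dots,Y_k)=\operatorname{Re}\big(e^{-i\phi}a\big).$$
Then $z$ is a submersion and $\Omega$ vanishes on its fibers.

Let $R(t):\mathbb C^{k-1}\to V'$ be a smooth real-linear right inverse of $da$. Along the arc, $\ker dz$ consists of the vectors $v=\alpha w+Re^{i\phi}\xi$, with $\alpha\in\mathbb R$ and $\xi\in i\mathbb R^{k-1}$. For constant $\alpha$ and $\xi$,
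$$\Omega(\dot v,v)=B_t(v)+\dot\phi\,|\xi|^2 .$$
Here $B_t$ is a quadratic form on $V'$ that does not depend on $\phi$, and $B_t(w)>0$. The right side is therefore positive definite whenever $\dot\phi$ exceeds a constant $\lambda_0$.

If a lift is given near $t_0$, then $B_t$ is positive on $\ker dz$ for $t$ near $t_0$ and $\phi$ near $0$. In that case take $\phi=0$ near $t_0$, and let $\dot\phi\ge0$ pass $\lambda_0$ while $\phi$ is still small. On the rest of the arc keep $\dot\phi>\lambda_0$, and end with $\phi\in2\pi\mathbb Z$. In case (b), this gives $Y_2=c_1+\text{const}$ on $\Sigma$.

**Step 3: the momenta.** Complete $z$ to coordinates $(z,x')$ near the arc, with $x'=0$ on the arc. A primitive $\beta$ of $\Omega$ is closed on the fibers of $z$. Radial integration in $x'$ gives a function $S$ such that $\beta-dS$ vanishes on the fibers. Hence $\beta-dS=P\cdot dz$ for some $P$.

Near $t_0$, this form differs from the given one by $dg(z)$ for some function $g$. Subtracting $d(\chi(\tau)g(z))$, for a suitable cutoff $\chi$, removes the difference. Now (L2) holds, and (L3) follows from (A1). ∎

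## Appendix B: Proof of Theorem 1(a) and 1(b)

**Lemma 3.** Prescribe the values of $L$, $L_z$ and $L_{\dot z}$ on a set $\mathcal Z$ of states. Assume the following.

(i) Every $z$ has a neighborhood $O$ over which some Lagrangian on $O\times\mathbb R^{n+k}$, with $G\ge\delta_O>0$, takes these values.

(ii) Some smooth proper function $\varrho(z)\ge0$ satisfies $|\dot\varrho|\le1$ on $\mathcal Z$, where $\dot\varrho=\nabla\varrho\cdot\dot z$.

Then some Tonelli Lagrangian takes these values.

*Proof.* Combine the local Lagrangians by a partition of unity in $z$. This preserves the prescribed values, and $G$ has a positive lower bound over each compact set of configurations. The energy $\mathcal E=\dot z\cdot L_{\dot z}-L$ then satisfies $\mathcal E\ge-L(z,0)+\delta|\dot z|^2$, locally uniformly in $z$.

Let $h$ be smooth, even and convex, and vanish exactly on $[-1,1]$. Add $\Lambda(z)h(\dot\varrho)$ to $L$, with $\Lambda\ge0$. This preserves the prescribed values and the lower bounds on $G$. It increases the energy by $\Lambda\,(\dot\varrho\,h'(\dot\varrho)-h(\dot\varrho))$. Choose $\Lambda(z)$ so large that $\mathcal E\ge\varrho(z)$ whenever $|\dot\varrho|\ge2$.

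Along any solution, $|\dot\varrho|<2$ whenever $\varrho$ exceeds the conserved energy. So $z$, and then $\dot z$, remain bounded on bounded time intervals. ∎

**Proof of Theorem 1(b).** Take $j\in\{0,1\}$, so that $k=\lfloor n/2\rfloor+1$. Consider one segment, and a linear map $I$. The restriction map $I\mapsto I|_{V(t)}$ is onto. By parametric transversality, almost every $I$ makes the segment good, with nondegenerate endpoints. Lemmas 1 and 2 then give a fitted lift on a compact tube of neighboring segments.

Every segment extends to an interval with rational endpoints, so countably many tubes cover all segments. Translate their images in $y_2$ into disjoint slabs that escape to infinity. Apply Lemma 3, with $\varrho=i$ near the $i$-th image. ∎

For histories we take $j\in\{1,2\}$, so that $k=\lceil n/2\rceil+1$. The form $\Omega$ is conserved and must be fixed once and for all. The labels restore the freedom to make it generic.

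**Lemma 4.** Let $f$ be complete, $e\ne0$, and $S_0\subset\mathbb R^{2n}$ compact. There is an $I_0$ such that, for every $s\in S_0$:

(i) for every $T$, the labels $c$ for which $(s,c)$ is good on $[-T,T]$ are dense in $(0,1)^j$;

(ii) for each such $c$, the nondegenerate times at which $H$ is not parallel to $X$ are dense in $[-T,T]$.

*Proof.* Fix $T$ and an open box $C$ of labels. Consider the maps $I_0$ for which every $s\in S_0$ has a label in $C$ that is good on $[-T,T]$. They form an open set in the $C^\infty$ topology. We show that this set is dense.

Choose distinct $c^1,\dots,c^{2n+1}\in C$. Near each $c^i$, perturb $I_0$ by its own linear function $\lambda_i(u)$, using disjoint cutoffs in $c$. Every variation of $dI$ has the form $\lambda+g\,dI$, where $\lambda(X)=0$ and $g$ is a square matrix. The second term is tangent to the manifolds of fixed rank. By parametric transversality, for almost every $(\lambda_i)$ the map
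$$(t_1,\dots,t_{2n+1},s)\longmapsto\big(F(t_i,s,c^i)\big)_i$$
is transverse to all products of these manifolds.

Suppose that, for some $s$, each $c^i$ had a nontransverse time $t_i$. Then the $t_i$-derivatives would miss at least $2n+1$ normal directions, which the $2n$ variables $s$ cannot supply. This proves density.

By Baire's theorem, (i) holds for a dense set of $I_0$. Choose one with $\partial_sE\ne0$ on $S_0\times[0,1]^j$.

Suppose $H$ were parallel to $X$ on a time interval. Then $dE|_V$ would be a multiple of $dc_1|_V$ there, so $\partial_sE=\rho(t)\,\partial_sq$ for a row vector $\rho(t)$. Differentiating in $t$ gives $(\dot\rho,\rho)\Phi=0$. Hence $\rho=0$ and $\partial_sE=0$, a contradiction. This proves (ii). ∎

**Proof of Theorem 1(a).** First fix a compact cube $S_0$ of initial states, and take $I_0$ from Lemma 4.

A *tube of level $l$* consists of a compact set $S\subset S_0$, a closed box of labels $C\subset(0,1)^j$ with nonempty interior, and a lift defined near
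$$D=\{(t,u):u\in S\times C,\ t_-(u)\le t\le t_+(u)\}.$$
On the two ends $t=t_\pm(u)$, we require $Y_1=\pm l$, $Y_2=c_1+\text{const}$, and $\det F\ne0$. The *new part* of the tube is the part where $l-1\le|Y_1|\le l$. We also require that it be fitted, on a neighborhood, by a Lagrangian as in Lemma 1.

We construct finitely many tubes at each level, with the following properties.

1. Their new parts have disjoint $z$-images. At each end, their ranges of $Y_2$ are disjoint intervals.
2. The sets $S$ of level $1$ cover $S_0$.
3. Each tube of level $l+1$ has a parent of level $l$, whose set $S\times C$ contains its own. The two lifts agree near the child's part $|Y_1|\le l$. The children's sets $S$ cover the parent's.

*Level 1.* For each $s\in S_0$, choose a label that is good on $[-3,3]$. Start a lift at a nondegenerate time near $0$, with $Y_1=0$ there. Extend it in both directions by Lemmas 4(ii) and 2(b). With Lemma 1, this gives a tube whose set $S$ is a neighborhood of $s$ in $S_0$. Take a finite subcover, and separate the tubes by translations in $y_2$.

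*From level $l$ to level $l+1$.* Take a tube, and put $T=\max|t_\pm|+2$. For each $s\in S$, choose a label $c$ in the interior of $C$ that is good on $[-T,T]$. Extend the lift along $(s,c)$ at both ends by Lemmas 4(ii) and 2(b), and apply Lemma 1. This gives a tube of level $l+1$ around $(s,c)$.

Finitely many of these tubes cover $S$. Replace their boxes by smaller boxes with pairwise disjoint ranges of $c_1$. The smaller boxes need not contain the labels originally chosen. Do this for every tube of level $l$.

At $Y_1=l$, the values of $Y_2$ on all the children now lie in disjoint closed intervals. For some $\delta>0$, the same is true over $l\le Y_1\le l+\delta$. Number the children in increasing order of these intervals. On the $i$-th child, apply the point transformation
$$y_2\longmapsto y_2+i\Lambda\,\chi(y_1),$$
where $\chi$ rises from $0$ to $1$ inside $(l,l+\delta)$. Transform $P$ and the fitting Lagrangian accordingly.

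These transformations preserve the order of the children. For large $\Lambda$, they separate the children over all of $l\le y_1\le l+1$. Do the same at the negative end. This completes the induction.

*The Lagrangian.* Prescribe the values (A2) on all new parts. Their $z$-images form a locally finite family of compact sets. Two of them can meet only where a child joins its parent at $|y_1|=l$. Near such a point the two lifts agree, so the parent's Lagrangian fits both. Thus Lemma 3(i) holds.

Now cover $\mathbb R^{2n}$ by countably many cubes. Reparametrize $y_2$ so that the construction for the $i$-th cube lies in the strip $2i<y_2<2i+1$. Its image is compact over every bounded range of $y_1$. Hence there is a smooth proper $\varrho$ that equals $i+\sqrt{1+y_1^2}$ near the $i$-th image. By (L1), it satisfies Lemma 3(ii). We obtain a Tonelli Lagrangian.

Given $s$, follow a chain of descendants whose sets $S$ all contain $s$. Their nested boxes share a label $c$. The curve $z(t,s,c)$ reaches every value of $Y_1$. Since $0<\dot Y_1<1$, it is defined for all $t$. It solves the Euler–Lagrange equations, and its visible part is $q(t,s)$. ∎

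## Appendix C: Obstructions and proof of Theorem 3

The hidden state may depend discontinuously on the visible one. We first show that it can nevertheless be differentiated at most motions. The argument adapts the stratification used in proofs of Sard's theorem.

Let $L$ be regular. Write $z(t,p)$ for its solution with initial state $p$, and $\pi(p)$ for the visible part of that state. Let $\mathcal A$ be the countable family of smooth functions of $p$, each on its open domain, generated as follows. Start with the coordinates of $p$ and the components of $z(t,p)$, $\dot z(t,p)$ and $q(t,\pi(p))$ for rational $t$. Close this family under rational linear combinations, products, reciprocals and partial derivatives.

A function is *flat* at a point if its Taylor series there is zero.

**Lemma 5.** There are a meager null set $\mathcal N\subset\mathbb R^{2n}$ and countably many submanifolds with the following property. Every $p$ with $s=\pi(p)\notin\mathcal N$ lies on one of them, $M$, such that:

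(i) $\pi|_M$ is a submersion at $p$;

(ii) if $h\in\mathcal A$ and $h(p)=0$, then $h|_M$ is flat at $p$;

(iii) $\pi|_M$ has a local section $\sigma$ through $p$ for which the germs $h\circ\sigma$ at $s$, with $h\in\mathcal A$, are closed under partial differentiation.

*Proof.* For each finite tuple $g$ from $\mathcal A$, let $M_g$ be the set where $g=0$ and $dg$ has full rank. Let $\mathcal N$ be the union of the critical values of all the maps $\pi|_{M_g}$. By Sard's theorem, it is a countable union of compact null sets.

Given $p$, choose a longest tuple $g$ with $p\in M_g$, and put $M=M_g$. Then (i) holds. Choose some of the coordinates of $p$, denoted $x$, so that $(g,\pi,x)$ is a coordinate system near $p$.

The coordinate vector fields in the $\pi$- and $x$-directions span $TM$ and have coefficients in $\mathcal A$. If $h(p)=0$, maximality shows that $dh(p)$ is a combination of the components of $dg(p)$. So these fields map members of $\mathcal A$ that vanish at $p$ to members that vanish at $p$. Iteration proves (ii). The section $\{g=0,\ x=x(p)\}$ satisfies (iii). ∎

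Suppose $p$ explains a motion with $s\notin\mathcal N$. By (ii), the visible part of $z(t,\cdot)|_M$ agrees with $q(t,\pi(\cdot))$ to infinite order at $p$. This holds for rational $t$, and hence for all $t$ in the interval.

Let $\mathcal T$ be a subspace of $\mathbb R\partial_t\oplus T_pM$. Let $\zeta(t),\varpi(t):\mathcal T\to\mathbb R^{n+k}$ be the differentials of position and momentum at $(t,p)$. Because $L$ is time-independent, the form
$$\Omega(v,v')=\varpi v\cdot\zeta v'-\varpi v'\cdot\zeta v$$
is constant in time, and so is the kernel of $(\zeta,\varpi)$.

Write $\zeta=(A,\zeta_y)$ and $\varpi=(\varpi_q,\varpi_y)$. Assume that $A(t)$ is onto, and put $V(t)=\ker A(t)$ and $r=\dim V$.

For $w$ in the radical of $\Omega|_V$, there is a unique $\rho(w)\in\mathbb R^n$ with $\Omega(\cdot,w)=\rho(w)\cdot A$. Every section of $V$ through $w$ gives the same value
$$Q(w):=\Omega(\dot w,w)=-\rho(w)\cdot\dot Aw .$$

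**Lemma 6.** Assume that $(\zeta,\varpi)$ is injective on $\mathcal T$.

(i) $\operatorname{rank}\Omega\ge2(r-k)$.

(ii) If the $n\times n$ minors of $A(t)$ are linearly independent functions of $t$, then $r\le2k+1$.

(iii) If $G>0$, $r\ge2k$, and $\Omega|_{V(t)}$ is degenerate, then its radical contains a vector $w$ with $Q(w)>0$.

*Proof.* (i) The space $\mathcal T$ has dimension $n+r$ and embeds in a symplectic space of dimension $2(n+k)$. Hence $\dim\ker\Omega\le n+2k-r$.

(ii) The form $\Omega|_V$ is pulled back from $\mathbb R^{2k}$ by $(\zeta_y,\varpi_y)$. So $\Omega^{k+1}\wedge A_1\wedge\dots\wedge A_n=0$, where the $A_i$ are the rows of $A$. As $t$ varies, the products $A_1\wedge\dots\wedge A_n$ span all $n$-forms. If $r\ge2k+2$, this forces $\Omega^{k+1}=0$, contrary to (i).

(iii) The map $(\zeta_y,\varpi_y)|_V$ cannot be injective, since it would then be bijective and $\Omega|_V$ would be nondegenerate. Let $w\ne0$ lie in its kernel. Then $w$ lies in the radical, $\zeta w=0$, and $\varpi w=G\dot\zeta w\ne0$. Also $\rho(w)=-\varpi_qw$. Therefore $Q(w)=\varpi w\cdot\dot\zeta w>0$. ∎

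**Proof of Theorem 3.** Here $q(t,s)=A(t)s$. The Wronskian of the $n\times n$ minors of $A$ at $t=0$ is a polynomial in $(\mathsf K,\mathsf C)$. We show that it is nonzero for one complex symmetric pair.

Take distinct numbers $x_1,\dots,x_{2n}$, and choose $\gamma_i$ with $\gamma_i^{-2}=\prod_{l\ne i}(x_i-x_l)$. Let $B$ have the columns $\gamma_i(1,x_i,\dots,x_i^{n-1})^T$. All its maximal minors are nonzero, and Lagrange interpolation gives $BB^T=0$.

For a diagonal matrix $D$, put $M_l=BD^lB^T$. For generic $D$, the sums of $n$ distinct diagonal entries are all different, and $M_1$ is invertible by the Cauchy–Binet formula. Multiply $B$ on the left by an invertible matrix so that $M_1=1$. Then
$$\begin{pmatrix}B\\ BD\end{pmatrix}\begin{pmatrix}B^T&DB^T\end{pmatrix}=\begin{pmatrix}0&1\\1&M_2\end{pmatrix},$$
so both factors are invertible.

The symmetric matrices $\mathsf C=-M_2$ and $\mathsf K=M_2^2-M_3$ satisfy $BD^2+\mathsf CBD+\mathsf KB=0$, as one checks by multiplying by the second factor. Thus $A(t)=Be^{tD}$, up to a constant change of basis. Its minors are nonzero multiples of distinct exponentials, so their Wronskian is nonzero.

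Outside a proper algebraic subset, the minors are therefore linearly independent, and by analyticity they are so on every interval.

For (a), take an explained segment with $s\notin\mathcal N$, and put $\mathcal T=d\sigma(\mathbb R^{2n})$. Lemma 6(ii) gives $n\le2k+1$.

For (b), let $\Pi$ be the matrix of Poisson brackets of the components of $s$, at a state in the open set. Since $\{q_a(t),q_b(t)\}=0$, the contraction of $\Pi$ with $A_1\wedge\dots\wedge A_n$ vanishes throughout the interval. These products span all $n$-forms and $n\ge2$, so $\Pi=0$. In particular, $(G^{-1})_{ab}=\{q_a,\dot q_b\}=0$ for $a,b\le n$. A nondegenerate quadratic form that vanishes on an $n$-dimensional subspace has at least $n$ eigenvalues of each sign. ∎

## Appendix D: Proof of Theorem 1(c)

Call a 2-jet of a map $q(t,s)$ *allowed* if $\det\Phi>0$.

**Lemma 7.** There is a complete force with the following property. For every $s_0$ and every allowed 2-jet at $(0,s_0)$, there are a map $q_*$ with this jet and times $t_i\to\infty$ such that $q(t_i+t,s)\to q_*(t,s)$ in $C^\infty$ near $(0,s_0)$.

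*Proof.* Let $A^0(t)s$ be the solution of $\ddot q=-q$ with initial state $s$. A *loop* is a smooth map $q(t,s)$ that equals $A^0(t)s$ for large $|t|$, and for which $s\mapsto(q,\dot q)$ is a diffeomorphism of $\mathbb R^{2n}$ at every time. We show that every allowed jet belongs to a loop.

Consider the matrices $g\in GL^+(2n)$ for which some smooth path $B(t)$, with $\binom B{\dot B}$ always invertible, equals $A^0$ for $t\ll0$ and $A^0g$ for $t\gg0$. By periodicity of $A^0$, they form a semigroup. It contains a neighborhood of the identity, as the paths $A^0(t)(1+\chi(t)(g-1))$ show for a smooth step function $\chi$. Hence it is the whole connected group $GL^+(2n)$.

So for every $g$ there is such a path $B$ that equals $A^0$ for large $|t|$ and $A^0g$ near $t=0$. Put
$$q_*=\gamma(t)+B(t)(s-s_0)+\chi_0(t)\,\chi_1\big((s-s_0)/\delta\big)\,b(s-s_0,s-s_0).$$
Here $\gamma$ is any curve equal to $A^0s_0$ for large $|t|$, $b$ is any symmetric bilinear map, and $\chi_0,\chi_1$ are bump functions equal to $1$ near $0$. For small $\delta$, this is a loop. These loops realize all allowed jets.

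Take a countable $C^\infty$-dense set of loops. List them so that each occurs infinitely often, and run them one after another in $t>0$, shifted by multiples of $2\pi$. The resulting family $q(t,s)$ defines the force by $f(q,\dot q,t)=\ddot q$. ∎

Fix this force, and let $A=dq=(\dot q,\partial_sq)$. For every $s$, the pairs $(A(t),\dot A(t))$ with $t\ge0$ are dense in the open set $\mathcal G=\{\det\Phi>0\}$. In particular, for large $T$ the minors of $A$ are linearly independent on $[0,T]$, and the kernels of these matrices $A(t)$ have trivial intersection.

We use spaces $\mathcal T=\mathbb R\partial_t\oplus\mathcal T_0$, where $\mathcal T_0\subset T_pM$ has dimension $2n+j$ and projects onto $\mathbb R^{2n}$. We identify $\mathcal T$ with $\mathbb R^{2n+1}\oplus\mathbb R^j$ and extend $A$ by zero, so that $r=n+1+j$.

For large $T$, the map $(\zeta,\varpi)$ is injective on $\mathcal T$. Indeed, a vector in its kernel is killed by every $A(t)$. It therefore lies in $\mathbb R^j\subset T_pM$, where the map is injective.

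**Lemma 8.** Fix $s$, and let $2k=n+j$ with $j\in\{0,1\}$. For all large $T$, no such space $\mathcal T$ exists for an explanation of $q(\cdot,s)|_{[0,T]}$ with $G>0$.

*Proof.* Suppose one exists for arbitrarily large $T$. Here $r=2k+1$. Using a volume form on $\mathcal T$, identify $A_1\wedge\dots\wedge A_n\wedge\Omega^k$ with a vector $w(A)$. This vector spans the radical of $\Omega|_V$ when that form has rank $2k$, and is zero otherwise. The expression
$$\Gamma_T(A,\dot A)=\Omega(\dot w,w)$$
is a polynomial of degree at most $2n$, and is linear in $\dot A$. By Lemma 6(iii), it is nonnegative along the motion on $[0,T]$, and positive wherever $w\ne0$.

There is a time with $w\ne0$. Otherwise, independence of the minors gives $w(A)=0$ for all $A$. Since $2k\le n+1$, every $2k$-dimensional subspace of $\mathcal T$ lies in the kernel of some surjective $A$. Thus $\Omega^k=0$, contrary to Lemma 6(i).

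Normalize the nonzero polynomials $\Gamma_T$ and pass to a limit. We obtain a nonzero polynomial $\Gamma$ that is linear in $\dot A$ and nonnegative on $\mathcal G$. But $\mathcal G$ is invariant under $\dot A\mapsto R\dot A$ for $R\in SO(n)$, and these rotations average to zero. Hence $\Gamma$ vanishes on the open set $\mathcal G$, a contradiction. ∎

**Segments.** Suppose a Tonelli Lagrangian explains all segments, and choose $s\notin\mathcal N$. Lemma 6(ii) gives $2k\ge n$, and Lemma 8 with $j=0$ excludes equality. Hence $k\ge\lfloor n/2\rfloor+1$.

**Histories.** The same bound applies. It remains to exclude the case where $n\ge3$ is odd and $2k=n+1$.

In this case, Lemma 8 with $j=1$ shows that $\dim M=2n$ whenever $p$ explains a history with $s\notin\mathcal N$. All such $p$ therefore lie on the graphs of countably many smooth local sections of $\pi$. Since the flow of $L$ is complete, the set of $p$ that explain histories is closed. By Baire's theorem, one of these sections explains all histories with $s$ in some open ball.

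We thus obtain forms $\Omega_s$ on $\mathbb R^{2n+1}$ that depend smoothly on $s$ in this ball. By Lemma 6(i), they have rank at least $2k$. There are two cases.

*Case 1: some $\Omega_s$ has rank at least $2k+2$.* Choose a $2k$-dimensional subspace $V\not\subset\ker dt$ whose radical $R$ has dimension two and meets $\ker\Omega_s$ trivially. Choose $A$ with kernel $V$. Then $\rho$ is injective on $R$, so by choosing $\dot A$ we can make
$$\Omega(\dot w,w')=-\rho(w')\cdot\dot Aw$$
any bilinear form on $R$. Make its symmetric part negative definite and its skew part nonzero.

Since $V\not\subset\ker dt$, a small change of $\dot A$ makes $\det\Phi\ne0$. If the determinant is negative, compose $\dot A$ with a reflection of $\mathbb R^n$ that fixes $\rho(R)$ pointwise. This is possible because $n\ge3$. We now have an allowed jet.

For this jet, the Pfaffian of $\Omega_s|_{V(t)}$ has a simple zero, because the skew part is nonzero. By Lemma 7, the actual motion has degenerate times at which $(A,\dot A)$ tends to the chosen pair. At each of them, Lemma 6(iii) gives a unit radical vector with $Q>0$. A limit of these vectors lies in $R$ and has $Q\ge0$. This contradicts negative definiteness.

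*Case 2: every $\Omega_s$ has rank $2k$.* Then $K_s=\ker\Omega_s$ has dimension $n$ and depends smoothly on $s$. Let $\Sigma$ be the set of pairs $(s,A)$ such that $A$ is onto and the radical of $\Omega_s|_{\ker A}$ is a two-dimensional subspace of $K_s$. It is an open part of the locus where $A|_{K_s}$ has corank two, so it is a submanifold of codimension four.

Choose $(s_0,A)\in\Sigma$ with $\ker A\not\subset\ker dt$, and let $R=\ker A\cap K_{s_0}$. The normal space of $\Sigma$ at this point is $\operatorname{Hom}(R,\mathbb R^n/AK_{s_0})$. Take a four-dimensional subspace $R'\subset\mathbb R^{2n+1}$ that meets $R$ trivially. The second derivative of $q$ can be prescribed arbitrarily on $R'\times R$.

Hence, for a generic second derivative, the map $(t,s)\mapsto(s,dq)$ meets $\Sigma$ transversally at $(0,s_0)$. Since $\ker A\not\subset\ker dt$, we can choose such a jet to be allowed. By Lemma 7 and the stability of transverse intersections, the actual family meets $\Sigma$. There the radical lies in $K_s$, so $Q$ vanishes on it. This contradicts Lemma 6(iii). ∎

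## Appendix E: Proof of Theorem 2

### 1. Construction of the potential

Fix an arc $J\times\{s_0\}$. It suffices to find an embedding $z=(q,Y)$ of a neighborhood of the arc, and a function $S$, such that
$$\dot z\cdot dz=dS .\tag{E1}$$
This reduction follows Tao [12]. Differentiating (E1) in time and using $\dot S=|\dot z|^2$ gives $\ddot z\cdot dz=d(|\dot z|^2/2)$. So there is a compactly supported potential with $U=-|\dot z|^2/2$ and $\nabla U=-\ddot z$ on the image of a thinner tube.

Countably many tubes cover all segments. Translate them in $y$ so that the supports are disjoint and locally finite, and add the potentials.

**Analytic forces.** We use the Cauchy–Kovalevskaya theorem in the following form [15]. Let $\mathcal F(t,x,p)$ be continuous, holomorphic in $(x,p)$ on a polydisc centered at $(x_0,0)$, and bounded by $m$. Then the problem $\partial_t\Xi=\mathcal F(t,x,\partial_x\Xi)$, $\Xi(t_0)=0$, has a unique solution holomorphic in $x$ on the polydisc of half the radius. It exists for those $t$ in the time interval with $|t-t_0|<\delta/m$, where $\delta$ depends only on the polydisc.

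Take $k=2n$, a time $t_0\in J$, and a parameter $a\in\mathbb R^{2n}$. Put
$$Y=\frac s\epsilon+\xi,\qquad S=a\cdot s+\int_{t_0}^t|\dot q|^2dt+\phi,\qquad b=\nabla_s\!\int_{t_0}^t|\dot q|^2dt-q_s^T\dot q .$$
Equation (E1) becomes
$$\dot\xi=\epsilon\,(1+\epsilon\xi_s^T)^{-1}(a+b+\nabla_s\phi),\qquad\dot\phi=|\dot\xi|^2 .$$
Let $(s,a)$ range over a small polydisc on whose real points the first component of $a+b$ exceeds $1$ at all times in a neighborhood of $J$. The right sides are $O(\epsilon)$. For small $\epsilon$, the solution with zero initial data therefore exists on a neighborhood of all of $J$, and is $O(\epsilon)$. On a smaller polydisc, Cauchy estimates give
$$\dot Y=\epsilon(a+b)+O(\epsilon^2),\qquad Y_s^{-1}\dot Y=\epsilon^2(a+b)+O(\epsilon^3).$$
In particular $\dot Y_1>0$, so $z$ is injective on the arc.

The map $z$ fails to be an immersion exactly where $\dot q-q_sY_s^{-1}\dot Y=0$. At $s=s_0$, this expression is a submersion in $a$ onto $\mathbb R^n$. Its zero set in $(t,a)$ thus has dimension $n+1$.

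For $n\ge2$ we have $n+1<2n$, so almost every $a$ avoids the projection of this zero set. For such $a$, the map $z$ embeds a neighborhood of the arc.

**Smooth forces.** We use the Nash–Moser theorem [16, Theorem III.1.1.3]: a smooth tame map between tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses.

Enlarge $J$ slightly, and regard a ball around $s_0$ as part of a torus. On $J\times\mathbb T^{2n}$, put $Y=(t,s)+\xi\in\mathbb R^{2n+1}$ and $S=t+\phi$, with $\xi$ small in $C^1$. The differential operator
$$\mathcal P(\xi,\phi)=\dot Y\cdot dY-dS$$
vanishes at $0$. Its derivative in the direction $(\delta\xi,\delta\phi)=(\eta,\dot Y\cdot\eta)$ is
$$\dot\eta\cdot dY-\eta\cdot d\dot Y .$$

Since $dY$ is invertible, equating this to a given one-form is a linear ordinary differential equation in $t$, with $s$ as a parameter. Its solution with zero initial data gives a right inverse. By Gronwall's inequality and interpolation, this inverse is smooth tame.

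We can therefore solve $\mathcal P=-\epsilon^2\chi(s)\,\dot q\cdot dq$ for small $\epsilon$, where $\chi$ is a bump function equal to $1$ near $s_0$. Near the arc, $z=(q,Y/\epsilon)$ is an embedding and satisfies (E1) with $S/\epsilon^2$ in place of $S$. This proves (a).

### 2. The lower bounds

We count Taylor coefficients, as in the classical lower bounds for isometric embeddings [17]. Put $d=2n+1$. The derivatives of $f$ of order at most $\mu$ form a space of dimension
$$n\binom{\mu+d}{d}=\frac{n\mu^d}{d!}+O(\mu^{d-1}).\tag{E2}$$
By Eq. (2), they are rational functions of the derivatives of $q(t,s)$ of order at most $\mu+2$.

Suppose $p$ explains a segment with $s\notin\mathcal N$. Consider the family $z(t,s')=z(t,\sigma(s'))$ from Lemma 5. Its visible part has the same Taylor series as $q$ along the segment.

*Quadratic $L$ with $k\le n$.* The Taylor series of $z$ is determined by the coefficients of $L$ and by the initial data. The former are functions of $n+k\le d-1$ variables, and the latter are functions of $d-1$ variables. So the $\mu$-jet of $f$ is a rational function of $O(\mu^{d-1})$ numbers.

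*Newtonian $L$ with $k\le2n-1$.* Let $\ell$ be the largest rank of $dz$ along the segment. The minors of $dz$ of size $\ell+1$ vanish along it. By Lemma 5(ii) and (iii), they are flat there.

At any time where the rank equals $\ell$, apply the constant rank theorem for formal power series. After reordering the components, it gives $z=(x,\Psi(x))$, where $x$ has $\ell$ components. Newton's equations imply that $x$ formally solves the Euler–Lagrange equations of the regular Lagrangian
$$\tfrac12|\dot x|^2+\tfrac12|\Psi'(x)\dot x|^2-U(x,\Psi(x)).$$

Thus the $\mu$-jet of $f$ is a rational function of the $(\mu+2)$-jets of $n+k-\ell+1$ series in $\ell$ variables, and of initial data in $d-1$ variables. If $\ell<d$, these are $O(\mu^{d-1})$ numbers. If $\ell=d$, then $n+k-d+1\le n-1$, so there are at most
$$\frac{(n-1)\mu^d}{d!}+O(\mu^{d-1}).$$

For large $\mu$, each of these counts is smaller than (E2). There are finitely many cases, and the rational maps do not depend on $L$ or $f$. Hence one nonzero polynomial $\mathcal W$ vanishes on all their images.

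We have shown that $\mathcal W$ vanishes on an open set of times along every explained segment with $s\notin\mathcal N$. If $\mathcal W\ne0$ almost everywhere, Fubini's theorem shows that the explained segments form a null set. This proves (b). ∎
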